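\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathfrak i}
\newcommand{\qq}{\mathfrak q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\SL}{\mathrm{SL}}

\begin{document}

\title[Thresholds for eigenvector localization]{Frequency thresholds for eigenvector localization in two boxes joined by a thin bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

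\begin{abstract}
We determine the frequency scale at which eigenvectors of the Dirichlet Laplacian on two boxes, joined by a centered bridge of width $\eps$, cease to be localized in one box. We study the proportion of eigenvectors with eigenvalue in $[\Lambda,2\Lambda]$ that are localized to within a tolerance, letting $\eps\to0$ and $\Lambda\to\infty$ first, and the tolerance tend to zero afterwards. For random side lengths with a continuous density, the expected proportion drops from one to zero at $\Lambda\asymp\eps^{-2}$, the cutoff scale of the bridge. For two cubes whose squared side lengths have an irrational ratio, the drop comes later. It occurs at $\Lambda\asymp\eps^{-2(d-1)}$ in dimension $d\geq3$, and at $\Lambda=\eps^{-2}|\log\eps|^{\log4+o(1)}$ in the plane, where the proportion follows an Erd\H os--Kac law across the transition.
\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
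The subject of this paper is the range of frequencies in which the shape of a domain localizes the eigenvectors of
\begin{align}\label{Model}
\cL\psi\doteq-\Delta\psi=\lambda\psi\mbox{ in }\Omega\quad,\quad\psi=0\mbox{ on }\partial\Omega~.
\end{align}
We take $\Omega\subset\RR^d$, $d\geq2$, to be a dumbbell. In coordinates $(x,y)\in\RR\times\RR^{d-1}$, it consists of two \textit{bulbs} and a \textit{bridge},
\begin{align*}
B_1=(-a,0)\times S\quad,\quad B_2=(\ell,\ell+a')\times S'\quad,\quad B_0=(0,\ell)\times J\quad,\quad J=(-\eps/2,\eps/2)^{d-1}~,
\end{align*}
together with the two \textit{doors} $\{0\}\times J$ and $\{\ell\}\times J$. Here $S$ and $S'$ are axis-parallel boxes centered at the origin, and $\eps$ is small. Following Ovall and Reid~\cite{OR}, we measure localization in $R\subset\Omega$ by
\begin{align*}
\delta(\psi,R)=\|\psi\|_{L^2(\Omega\setminus R)}/\|\psi\|_{L^2(\Omega)}\quad,\quad\tau(\psi,R)=\|\psi\|_{L^2(R)}/\|\psi\|_{L^2(\Omega)}~,
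\end{align*}
and call $\psi$ \textit{localized in $R$ with tolerance} $\delta^*\in(0,1/2)$ if $\delta(\psi,R)\leq\delta^*$.

Filoche and Mayboroda~\cite{FM} asked for a theory that predicts both the regions and the frequency ranges in which localized vibrations occur. Their landscape function addresses the lower part of the spectrum. The algorithm of~\cite{OR}, extended in~\cite{DO}, searches for localized eigenvectors in any prescribed interval. It was tested in~\cite{OR} on three squares joined by bridges of unit width, where $30$ of the first $70$ computed eigenvectors are localized in one square with tolerance $1/4$. Many of them have eigenvalues well above the cutoff $\pi^2$ at which waves begin to propagate through the bridges.

Rigorous results for such domains are of two kinds. The first concerns a fixed eigenvector as the opening closes~\cite{AFT,DG,MS}, or eigenvalues below the cutoff, for which eigenvectors decay exponentially along the bridge~\cite{DNG}; see~\cite{GN} for a survey. The second concerns a fixed domain as $\lambda\to\infty$. When $d=2$, $\Omega$ is a rational polygon, and Marklof and Rudnick~\cite{MR} proved that almost all of its eigenvectors equidistribute. Such a theorem allows sparse exceptional sequences, which are known to exist in some other billiards~\cite{Has,LZ}. Neither kind of result says where, between the cutoff and infinity, localization stops being typical. We address the following question:
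\begin{equation}
\tag{Q}\label{Q}
\parbox{\dimexpr\linewidth-4em}{\strut
As $\eps\to0$, for which $\Lambda$ are most eigenvectors with $\lambda\in[\Lambda,2\Lambda]$ strongly localized in one bulb, and for which $\Lambda$ are almost none?\strut}
\end{equation}

Three quantities govern the answer:
\begin{align}\label{Scales}
k=\sqrt\Lambda\quad,\quad N=(\eps k)^{d-1}\quad,\quad\Gamma=\eps^{d-1}k=Nk^{2-d}~.
\end{align}
Up to constants, $N$ is the number of propagating channels in the bridge, and $\Gamma$ is the width in energy that a mode of a bulb acquires by leaking through the door. The heuristic criterion of Edwards and Thouless~\cite{ET} compares $\Gamma$ with the mean level spacing $k^{2-d}$, and predicts a transition at $N\asymp1$. We prove this for boxes with random side lengths. For cubes whose squared side lengths have an irrational ratio, we prove that the transition occurs only when $N$ reaches the typical \textit{multiplicity} of an eigenvalue of the cube. That multiplicity is of order $k^{d-2}$ if $d\geq3$, and is $(\log\Lambda)^{\log2+o(1)}$ if $d=2$.

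That most of a degenerate level survives a perturbation of low rank is familiar from point scatterers (cf.~\cite{RU}), and our proof of localization makes this idea quantitative. The harder direction is delocalization, since a wave needs about $\eps^{1-d}$ reflections to find a door that may be only a slowly growing number of wavelengths wide. We avoid following rays. Instead we show that, up to subspaces of dimension $o(N)$, smallness in one bulb forces small Cauchy data at its door, and that small Cauchy data at the other door force smallness in the other bulb. Both implications are reduced to counting pairs of lattice points. For cubes, no averaging over the domain is involved.

Section~\ref{Results} states the results and collects some basic facts. Section~\ref{Localization} proves localization below the thresholds. Section~\ref{Criterion} gives a criterion for delocalization, which is verified in Section~\ref{Realizations}. Section~\ref{Conclusions} notes what remains open.

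\section{Main Results and Illustrations}\label{Results}
Fix any orthonormal eigenbasis $\{\psi_j\}$ of $\cL$, with eigenvalues $\lambda_j$. Among the $\psi_j$ with $\lambda_j\in[\Lambda,2\Lambda]$, let $P(\delta^*)$ be the proportion that are localized in $B_1$ or in $B_2$ with tolerance $\delta^*$. Unlabeled limits are taken along a sequence of parameters with
\begin{align*}
\eps\to0\quad,\quad\Lambda\to\infty~,
\end{align*}
while $d$, $\ell$ and the bulbs (or their distribution) are fixed. We set
\begin{align*}
\underline P=\lim_{\delta^*\to0}\liminf P(\delta^*)\quad,\quad\overline P=\lim_{\delta^*\to0}\limsup P(\delta^*)~.
\end{align*}
Thus $\underline P=1$ means that $P(\delta^*)\to1$ for every fixed tolerance. The bridge carries negligible mass on average, by~\eqref{LocalWeyl} below. So $\overline P=0$ means that, apart from an arbitrarily small proportion, the eigenvectors have mass bounded away from zero in \textit{both} bulbs.

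\begin{theorem}[Random Boxes]\label{Boxes}
Let the $2d$ side lengths of the bulbs have a continuous joint density with compact support in $(0,\infty)^{2d}$. Choose the eigenbasis measurably, and replace $P(\delta^*)$ by its expectation.
\begin{enumerate}[(i)]
\item If $\eps\sqrt\Lambda\leq1$, then $\underline P=1$.
\item If $\eps\sqrt\Lambda\to\infty$, then $\overline P=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Cubes]\label{Cubes}
Let $d\geq3$, and let the bulbs be cubes with side lengths $b_1,b_2$.
\begin{enumerate}[(i)]
\item If $\eps^{d-1}\sqrt\Lambda\to0$ and $b_1^2/b_2^2$ is irrational, then $\underline P=1$.
\item If $\eps^{d-1}\sqrt\Lambda\to\infty$, then $\overline P=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Squares]\label{Squares}
Let $d=2$, and let the bulbs be squares with side lengths $b_1,b_2$. Suppose that
\begin{align}\label{Critical}
\frac{\log_2(\eps\sqrt\Lambda)-\log\log\Lambda}{\sqrt{\log\log\Lambda}}\longrightarrow t\in[-\infty,\infty]~,
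\end{align}
where $\log_2$ is the logarithm to base two. Then $\overline P\leq1-\Phi(t)$, where $\Phi$ is the standard normal distribution function. If $b_1^2/b_2^2$ is irrational, then
\begin{align*}
\underline P=\overline P=1-\Phi(t)~.
\end{align*}
\end{theorem}

\begin{example}[Sensitivity to the Side Lengths]
Take $d=3$ and $\Lambda=\eps^{-3}$. The wavelength is of order $\eps^{3/2}$, and the bridge has about $1/\eps$ propagating channels. For cubes with side lengths $1$ and $2^{1/4}$, nearly every eigenvector is nevertheless localized. If the six side lengths are instead drawn from a continuous density supported in any fixed neighborhood of these values, then $\overline P=0$.
\end{example}

\begin{example}[Equal Bulbs]
If $b_1=b_2$, there is an eigenbasis of functions that are even or odd about $x=\ell/2$, and for it $P(\delta^*)=0$. The lower bounds therefore need some condition on $b_1/b_2$.
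\end{example}

We now collect facts that are used throughout. Constants may depend on $d$, $\ell$ and the bulbs (or their distribution). The Dirichlet heat kernel at time $1/\Lambda$ is dominated by the free one, so
\begin{align}\label{LocalWeyl}
\sum_{\lambda_j\leq4\Lambda}|\psi_j(x,y)|^2\leq Ck^d\quad\mbox{ for all }(x,y)\in\Omega~.
\end{align}
Let $\cL_0$ be the Dirichlet Laplacian on $B_0\cup B_1\cup B_2$, in which the doors are closed, and let $\cN\geq\cN_0$ be the counting functions of $\cL$ and $\cL_0$. By the Feynman--Kac formula, the diagonals of their heat kernels at time $1/\Lambda$ differ by at most $Ck^de^{-ck^2r^2}$ at distance $r$ from the doors. Therefore
\begin{align}\label{Shift}
\frac1\Lambda\int_0^{4\Lambda}(\cN-\cN_0)\,dE\leq C\,\tr\big(e^{-\cL/\Lambda}-e^{-\cL_0/\Lambda}\big)\leq C(1+N)~.
\end{align}
The closed bridge has $O(\eps^{d-1}k^d)$ eigenvalues below $4\Lambda$, and $1+N=o(k^d)$. Since $\cN$ is monotone, Weyl's law for the bulbs gives
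\begin{align}\label{Weyl}
\cN(E)=c_d(|B_1|+|B_2|)E^{d/2}+o(k^d)\quad\mbox{ uniformly for }0\leq E\leq3\Lambda~.
\end{align}

When discussing one bulb, we write it as $B=(0,a)\times S$ with its door at $x=0$, denote its side lengths by $a_1=a,a_2,\ldots,a_d$, and its Dirichlet Laplacian by $\cL_B$. Let $Z=\prod_i(\pi/a_i)\ZZ$. The points $z=(p,q)\in Z$, $q\in\RR^{d-1}$, with all coordinates positive are called \textit{modes}. They index the eigenpairs $(|z|^2,\phi_z)$ of $\cL_B$, where
\begin{align*}
\phi_z=\sqrt{2/a}\,\sin(px)\,s_q(y)~.
\end{align*}
Here $s_q$ is a normalized product of factors $\cos(q_iy_i)$ or $\sin(q_iy_i)$, according to whether $a_iq_i/\pi$ is odd or even. These $d-1$ parities split $Z$ into classes $Z_\sigma$, which are the cosets of a lattice $Z_0$. We write $V$ for the covolume of $Z_0$.

For $f\in L^2(J)$, extended by zero, put $f_q=\int fs_q\,dy$. For nonreal $\mu$, the solution of $-\Delta u=\mu u$ in $B$ that equals $f$ on the door and vanishes on the rest of $\partial B$ is
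\begin{align}\label{Poisson}
u=\sum_qf_q\,\frac{\sin(\kappa_q(a-x))}{\sin(\kappa_qa)}\,s_q=\sum_z\frac{\sqrt{2/a}\;p\,f_q}{|z|^2-\mu}\,\phi_z\quad,\quad\kappa_q=\sqrt{\mu-|q|^2}~.
\end{align}
Its outward normal derivative at $x=0$ is $M(\mu)f=\sum_qm_q(\mu)f_qs_q$, where
\begin{align}\label{DtN}
m_q(\mu)=\kappa_q\cot(\kappa_qa)=\frac1a+\frac2a\sum_p\frac{\mu-|q|^2}{\mu-|z|^2}~.
\end{align}
The $q$th term of $u$ contributes $m_q(\mu)|f_q|^2$ to the form $\qq_\mu(u)=\|\nabla u\|^2-\mu\|u\|^2$. In particular, $\Im m_q(\mu)<0$ when $\Im\mu>0$. Finally, we call the Dirichlet eigenvectors of $J$ \textit{channels}.

\section{Localization Below the Thresholds}\label{Localization}
We first show that opening the doors is, up to a small error, a perturbation of low rank. In the plane the available multiplicities are smaller than $\log\Lambda$, so the estimate must not lose any power of $k$. Let
\begin{align*}
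\Sigma(\mu)=\sum_{|z|\leq8k}\big||z|^2-\mu\big|^{-1}~,
\end{align*}
where the sum runs over the modes of both bulbs.

\begin{lemma}\label{Rank}
Let $\mu=E+\ii w$ with $E\in[\Lambda,2\Lambda]$ and $0<w\leq1$. Let $n\geq1+15\sqrt d\,\eps k$ be an integer, and put $\varrho=\Gamma e^{-2n}\Sigma(\mu)$. If $\varrho$ is smaller than a suitable constant, then
\begin{align*}
w\,\|(\cL-\mu)^{-1}g-(\cL_0-\mu)^{-1}g\|\leq C(\varrho+\Lambda^{-1})\|g\|
\end{align*}
for all $g$ in a closed subspace of $L^2(\Omega)$ of codimension at most $Cn^{d-1}$.
\end{lemma}
\begin{proof}
Let $u=(\cL-\mu)^{-1}g$, and let $f$ denote its traces on the two doors. We require both traces to be orthogonal to the polynomials of degree less than $n$, and to the channels with eigenvalue at most $16\Lambda$. These are $O(n^{d-1})$ conditions on $g$. The function $v=u-(\cL_0-\mu)^{-1}g$ has traces $f$ and solves $-\Delta v=\mu v$ in each $B_i$. Write $v=v'+v''$, where $v'$ collects the terms of~\eqref{Poisson} with $|q|\leq4k$ in the two bulbs.

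For $|q|\leq4k$, the Taylor polynomial of $s_q$ of degree $n-1$ has error at most $C(2\sqrt d\,\eps k)^n/n!\leq Ce^{-n}$ on $J$. So $|f_q|^2\leq C\eps^{d-1}e^{-2n}\|f\|^2$. Since $\Sigma(\mu)\geq ck^{d-2}$, it follows from~\eqref{DtN} that $\sum_{|q|\leq4k}(k+|m_q|)\leq Ck^2\Sigma(\mu)$. Hence
\begin{align*}
|\qq_\mu(v')|+k\sum_{|q|\leq4k}|f_q|^2\leq C\varrho\,k\|f\|^2~,
\end{align*}
and in particular $w\|v'\|^2=|\Im\qq_\mu(v')|\leq C\varrho k\|f\|^2$.

The function $v''$ contains only transverse frequencies greater than $4k$, in the bridge as well as in the bulbs. By the one-dimensional trace inequality,
\begin{align*}
\Re\qq_\mu(v'')\geq\|\partial_xv''\|^2+14\Lambda\|v''\|^2\geq k\sum_{|q|>4k}|f_q|^2+\Lambda\|v''\|^2~,
\end{align*}
where the forms are summed over the three pieces $B_i$. For small $\varrho$ we obtain $\Re\qq_\mu(v)\geq\frac12k\|f\|^2+\Lambda\|v''\|^2$, and therefore
\begin{align}\label{Coercive}
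w\|v\|^2\leq C(\varrho+\Lambda^{-1})\,\Re\qq_\mu(v)~.
\end{align}
Let $v^*$ have the same traces as $v$, and solve the equation with $\bar\mu$ in each $B_i$. The differences of $u,v,v^*$ vanish on the doors, so
\begin{align*}
\qq_\mu(v)=\qq_\mu(v,v^*)=\qq_\mu(v^*)=\qq_\mu(u,v^*)=(g,v^*)~.
\end{align*}
Imaginary parts give $\|v^*\|=\|v\|$. Thus $|\qq_\mu(v)|\leq\|g\|\|v\|$, and~\eqref{Coercive} completes the proof.
\end{proof}

\begin{proposition}\label{Level}
In the setting of Lemma~\ref{Rank}, suppose that $E$ is an eigenvalue of $B_1$ of multiplicity $r$. Suppose that its distance from the other eigenvalues of $B_1$, and from those of $B_2$, is at least $\eta\in(0,1)$. Let $\varsigma=\varrho+\Lambda^{-1}+w/\eta+n^{d-1}/r$. Then at least $(1-C\varsigma/\delta^{*2})\,r$ of the $\psi_j$ with $|\lambda_j-E|\leq w$ are localized in $B_1$ with tolerance $\delta^*$.
\end{proposition}
\begin{proof}
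We may assume that $\varsigma$ is small. Let $\cV$ be the eigenspace of $B_1$ for $E$, with projector $\Pi_\cV$. Each channel contributes $O(1)$ eigenvalues of the closed bridge to $[E-1,E+1]$, and only $O(n^{d-1})$ channels contribute any. By Lemma~\ref{Rank}, there is therefore a subspace $X$ of codimension at most $C\varsigma r$ on which
\begin{align*}
\|w(\cL-\mu)^{-1}g-\ii\,\Pi_\cV g\|\leq C\varsigma\|g\|~.
\end{align*}
Let $\Pi$ be the spectral projector of $\cL$ for $[E-w,E+w]$. On its range, $\|w(\cL-\mu)^{-1}g\|\geq\|g\|/\sqrt2$. So this range meets $X\cap\cV^\perp$ trivially, and $\tr\,\Pi\leq(1+C\varsigma)r$. For a unit vector $g\in X\cap\cV$,
\begin{align*}
1-C\varsigma\leq\|w(\cL-\mu)^{-1}g\|^2\leq1-\tfrac12\|(I-\Pi)g\|^2~.
\end{align*}
Summing over $|\lambda_j-E|\leq w$, we get $\sum\tau(\psi_j,B_1)^2\geq\tr(\Pi\,\Pi_\cV)\geq(1-C\varsigma)r$. Hence $\tr\,\Pi\geq(1-C\varsigma)r$ and $\sum\delta(\psi_j,B_1)^2\leq C\varsigma r$. Markov's inequality gives the result.
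\end{proof}

For the planar case, let $L=\log\log\Lambda$. For nonzero $z\in\ZZ^2$, let $\omega(z)$ be the number of distinct primes $\varpi\equiv1\pmod4$ dividing $|z|^2$. By the formula for the number of representations as a sum of two squares, the eigenvalue $\pi^2|z|^2/b^2$ of a square of side $b$ has multiplicity at least $2^{\omega(z)}-1$. The Erd\H os--Kac theorem, in the form given in Lemma~\ref{EK}(i), says that $(\omega(z)-L)/\sqrt L$ is asymptotically standard normal for $|z|\asymp k$.

\begin{proof}[Proof of Theorem~\ref{Cubes}(i) and of the lower bound in Theorem~\ref{Squares}]
Take $w=1/\log\Lambda$ and a small fixed $\eta$. We apply Proposition~\ref{Level} to the levels $E\in[\Lambda+1,2\Lambda-1]$ of $B_1$, and likewise to those of $B_2$. The intervals $[E-w,E+w]$ for one bulb are disjoint, and no vector is localized in both bulbs. By~\eqref{Weyl}, it suffices to find the proportion of modes whose level satisfies the hypotheses with $\varsigma=o(1)$.

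By Weyl's equidistribution theorem, $(b_2/b_1)^2|z|^2$ is equidistributed modulo one as $z$ runs over $\ZZ^d$ in large cubes. So the separation condition fails for at most a proportion $C\eta+o(1)$ of the modes.

If $d\geq3$, take $n=\lceil15\sqrt d\,\eps k+\log^2\Lambda\rceil$. The bound $\Sigma\leq Ck^d/w$ gives $\varrho\to0$, and $\Gamma\to0$ gives $n^{d-1}=o(k^{d-2})$. There are $O(k^2)$ levels, so those with $r<\eta k^{d-2}$ carry a proportion $O(\eta)$ of the modes. Letting $\eta\to0$ proves $\underline P=1$.

If $d=2$, we may assume $t<\infty$, so that $N\leq\log\Lambda$ eventually. Take $n=\lceil22N+\sqrt{\log\Lambda}\rceil$. The sum of $\Sigma(E+\ii w)$ over all levels is $O(\Lambda\log^2\Lambda)$, so $\Sigma>\log^4\Lambda$ for only $O(\Lambda/\log^2\Lambda)$ levels. These carry $o(\Lambda)$ modes, by the Cauchy--Schwarz inequality and the classical bound $\sum r^2=O(\Lambda\log\Lambda)$, which also follows from~\eqref{SameLevel}. For the other levels, $\varrho\to0$. Finally, $n/r\to0$ whenever $2^{\omega(z)}\geq nL$. Since $\log_2\sqrt{\log\Lambda}=L/\log4$ and $\log4>1$, this last condition holds for a proportion $1-\Phi(t)+o(1)$ of the modes. Letting $\eta\to0$ gives $\underline P\geq1-\Phi(t)$.
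\end{proof}

Below the cutoff, the mechanism is the familiar exponential decay in the bridge (cf.~\cite{DNG}).

\begin{proof}[Proof of Theorem~\ref{Boxes}(i)]
Let $\Omega_i$ consist of $B_i$, $B_0$ and the door between them. Every channel has eigenvalue at least $\pi^2/\eps^2$. So for $\lambda_j\leq2\Lambda\leq2/\eps^2$, both $\psi_j$ and $\partial_x\psi_j$ have norm $O(\eta^2)$ on the middle third of the bridge, where $\eta=e^{-c/\eps}$. A cutoff in $x$ splits $\psi_j$ into approximate eigenvectors on $\Omega_1$ and $\Omega_2$ with residuals $O(\eta^2)$. If the spectra of $\Omega_1$ and $\Omega_2$ in $[0,3\Lambda]$ are $2\eta$ apart, one of the two pieces has norm $O(\eta)$. The average mass in the bridge is $o(1)$ by~\eqref{LocalWeyl}, so in that case $P(\delta^*)=1-o(1)$.

It remains to show that this separation is likely. Let $(\lambda,u)$ be a normalized eigenpair of $\Omega_1$ with $\lambda\leq3\Lambda$. In the bulb, $u=\sum_qe_q\kappa_q^{-1}\sin(\kappa_q(a-x))s_q$, with $\kappa_q^2=\lambda-|q|^2$. A term with $|q|^2\leq\lambda+1$ contributes $O(|e_q|^2)$ to both $\|u\|^2$ and $\qq_\lambda(u)$. The other terms, and the bridge, contribute at least their squared norm to $\qq_\lambda(u)$. Since $\qq_\lambda(u)=0$, we get $\sum|e_q|^2\geq c$. By Hadamard's formula, $\partial\lambda/\partial a=-\sum|e_q|^2\leq-c$ on each analytic branch. The spectrum of $\Omega_2$ does not depend on $a$, and each domain has $O(k^d)$ relevant eigenvalues. So separation fails with probability $O(k^{2d}\eta)=o(1)$.
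\end{proof}

\section{A Criterion for Delocalization}\label{Criterion}
In this section $\eps k\to\infty$, so $N\to\infty$. Note also that $\Gamma=o(k)$. Let $E$ be uniformly distributed on $[\Lambda,2\Lambda]$, independently of the side lengths if these are random. We write $\EE$ for the joint expectation, and $o_P(N)$ for a quantity whose ratio to $N$ tends to zero in probability.

Let $\rho\in(0,1]$. We say that a bulb is \textit{$\rho$-regular} if there are sets $G\subset Z$, depending on $\eps$ and $\Lambda$ and invariant under sign changes of the coordinates, that have the following properties.
\begin{enumerate}[(A)]
\item For each $F\in C_c(\RR^d)$ and each $\sigma$, uniformly in the side lengths,
\begin{align*}
V\sum_{z\in G\cap Z_\sigma}F(z/k)=\rho k^d\int F+o(k^d)~.
\end{align*}
For each fixed $A$, the number of modes $z\notin G$ with $||z|^2-E|\leq A\Gamma$ is $o_P(N)$.
\item For each fixed $\beta>0$, uniformly for $1/\eps\leq U\leq4k$, the expected number of pairs of distinct modes $z,z'\in G$ with
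\begin{align*}
|z|,|z'|\leq2k\quad,\quad|z-z'|\leq U\quad,\quad\big||z|^2-|z'|^2\big|\leq\beta\Gamma
\end{align*}
is at most $(C\beta+o(1))\,\Gamma\,(kU)^{d-1}$, with $C$ independent of $\beta$.
\item Let $F,\varphi,\chi\geq0$ be smooth and compactly supported, with $F$ supported in $\{p>0,\,|z|<2\}$ and vanishing near the coordinate hyperplanes. Put
\begin{align}\label{Weight}
W(z,z')=F(z/k)\,F(z'/k)\,\varphi\big((|z|^2-|z'|^2)/\Gamma\big)\,\chi(\eps(q-q'))~.
\end{align}
Then, for each $\sigma$,
\begin{align*}
\EE\Big[V^2\sum_{z\neq z'\in G\cap Z_\sigma}W(z,z')\Big]\leq\rho^2\iint W\,dz\,dz'+o(k^d)~.
\end{align*}
\end{enumerate}
A cell of size $\Gamma$ in energy and $1/\eps$ in $q$ contains about one mode on average. Condition (B) says that $G$ does not crowd on this scale, and (C) will imply that it leaves few large voids.

\begin{theorem}\label{CriterionThm}
If $\eps k\to\infty$ and both bulbs are $\rho$-regular, then $\overline P\leq1-\rho$.
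\end{theorem}

The proof uses a form of convergence in measure for operators. Let $\rk_s(X)$ be the least codimension of a closed subspace on which $\|Xv\|\leq s\|v\|$. For compact $X$, it is the number of singular values greater than $s$. We have $\rk_s(X^*)=\rk_s(X)$ and
\begin{align*}
\rk_{s+s'}(X+Y)\leq\rk_s(X)+\rk_{s'}(Y)\quad,\quad\rk_{ss'}(XY)\leq\rk_s(X)+\rk_{s'}(Y)~.
\end{align*}
A sequence of random operators is \textit{negligible}, written $X\approx0$, if $\rk_s(X)=o_P(N)$ for every $s>0$. It is \textit{tight} if $\limsup\EE\min\{1,\rk_s(X)/N\}\to0$ as $s\to\infty$. Both classes are closed under sums, and the product of a tight and a negligible operator is negligible. Uniformly bounded operators are tight, as are those with $\EE\|X\|_2^2=O(N)$, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Bounding the trace norm of a product gives
\begin{align}\label{Product}
\EE\,\rk_s(XY)\leq s^{-1}\big(\EE\|X\|_2^2\;\EE\|Y\|_2^2\big)^{1/2}~.
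\end{align}

\begin{proof}[Proof of Theorem~\ref{CriterionThm}]
By passing to subsequences, it suffices to prove $\limsup\EE P(\delta^*)\leq1-\rho$ when $\delta^*\to0$ along with $\eps$. Fix $\beta\in(0,1)$, and let $\cE$ be the span of those $\psi_j$ with
\begin{align*}
|\lambda_j-E|\leq\beta\Gamma\quad,\quad\delta(\psi_j,B_1)\leq\delta^*~.
\end{align*}
Steps 1--5 bound $\dim\cE$. Throughout, $\theta>0$ is a small fixed number.

\smallskip
\textit{Step 1: Two identities.} By~\eqref{LocalWeyl},
\begin{align}\label{WindowWeyl}
\EE\sum_{\psi_j\in\cE}|\psi_j(x,y)|^2\leq C\,\frac{\Gamma}{\Lambda}\,k^d=CN~.
\end{align}
Let $Q$ be the projector in $L^2(J)$ onto the channels with eigenvalue at most $E$. For each bulb, define operators on $\cE$ by
\begin{align*}
\iota\psi=\psi|_B\quad,\quad D\psi=\eps^{(1-d)/2}\,\psi(0,\cdot)\quad,\quad D'\psi=\eps^{(1-d)/2}k^{-1}Q\,\partial_x\psi(0,\cdot)~,
\end{align*}
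with a subscript to indicate the bulb. The last one is well defined because, for $h\in H^1_0(J)$, the equation shows that $x\mapsto\int_J\psi h\,dy$ is $H^2$ across the door. By~\eqref{WindowWeyl}, $\EE\dim\cE$ and $\EE\|D_i\|_2^2$ are $O(N)$. Since $\delta^*\to0$, it follows that $\iota_2\approx0$, and that $\iota_1$ differs negligibly from the inclusion of $\cE$ in $L^2(\Omega)$.

Put $\mu=E+\ii\beta\Gamma$, $H=(\cL-\mu)|_\cE/\Gamma$ and $H_B=(\cL_B-\mu)/\Gamma$. Then $\|H\|\leq\sqrt2\beta$ and $\|H^{-1}\|,\|H_B^{-1}\|\leq1/\beta$. Let $\Pi_A$ be the spectral projector of $\cL_B$ for $[E-A\Gamma,E+A\Gamma]$, and define
\begin{align*}
T\phi_z=\eps^{(1-d)/2}\sqrt{2/a}\,(p/k)\,s_q|_J~.
\end{align*}
In $B$, a function $\psi\in\cE$ is the sum of the solution~\eqref{Poisson} with the same trace and of $(\cL_B-\mu)^{-1}\iota(\cL-\mu)\psi$. This decomposition and its derivative at the door read
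\begin{align}
\iota&=H_B^{-1}T^*D+H_B^{-1}\iota H~,\label{Id1}\\
D'&=-k^{-1}QM(\mu)D+QTH_B^{-1}\iota H~.\label{Id2}
\end{align}

We claim that $T\Pi_A$, $TH_B^{-1}$, $H_B^{-1}T^*$ and $k^{-1}QM(\mu)$ are tight. For $|z|\leq4k$ we have $\|T\phi_z\|\leq C$ and $\EE\,\Gamma^2||z|^2-\mu|^{-2}\leq C_\beta\Gamma/\Lambda$. So these modes contribute $O(N)$ to the expected squared Hilbert--Schmidt norms of the first three operators. The other modes contribute an operator of norm $O(\eps^{(d-1)/2}k^{-1/2})$, because for each $q$
\begin{align*}
\sum_{p:\,|z|>4k}\frac{p^2}{||z|^2-\mu|^2}\leq\frac Ck~.
\end{align*}

The part of $k^{-1}QM(\mu)$ with $|q|>4k$ is uniformly bounded. Indeed, $|m_q|\leq C|q|$ there, and $\|\nabla h\|^2\leq E\|h\|^2$ on the range of $Q$. For the rest, consider the finite rank operator
\begin{align*}
Y(\mu)=-k^{-1}\sum_{|q|\leq4k}m_q(\mu)\,(\,\cdot\,,s_q)\,s_q\quad\mbox{ on }L^2(J)~.
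\end{align*}
It has $\Im Y\geq0$ in the upper half-plane, so $(I-\ii Y/s)^*(I-\ii Y/s)\geq I+Y^*Y/s^2$. Hence $u(\mu)=\log|\det(I-\ii Y(\mu)/s)|$ is harmonic, and $u\geq\frac12\log2\cdot\rk_s(Y)\geq0$. A nonnegative harmonic function dominates the Poisson integral of its values on the line $\Im\mu=\beta\Gamma$. Conditionally on the side lengths, this gives
\begin{align*}
\EE\,\rk_s(Y(\mu))\leq Cu(\Lambda+\ii\Lambda)\leq Cs^{-1}\,\tr|Y(\Lambda+\ii\Lambda)|\leq CN/s~,
\end{align*}
since $|m_q(\Lambda+\ii\Lambda)|\leq Ck$ and $\|s_q\|_{L^2(J)}^2\leq C\eps^{d-1}$. The claim follows.

\smallskip
\textit{Step 2: The traces are nearly band limited.} Let $\Xi$ be the compression to $L^2(J)$ of the Fourier projector onto $\{|q|\leq(1+\theta)\sqrt E\}$. We show that
\begin{align}\label{Band}
D_i\approx\Xi D_i\quad,\quad i=1,2~.
\end{align}
Put $r=\sqrt{\eps/k}$. Choose a cutoff $\zeta\in C_c^\infty((-r,r)\times J)$ that equals one on the door except within distance $r$ of its boundary, with $|\nabla\zeta|\leq C/r$ and $|\Delta\zeta|\leq C/r^2$. For an eigenvector $\psi\in\cE$,
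\begin{align*}
(\Delta+\lambda)(\zeta\psi)=2\nabla\cdot(\psi\nabla\zeta)-\psi\Delta\zeta~.
\end{align*}
If $|q|>(1+\theta)\sqrt E$, then $p^2+|q|^2-\lambda\geq c_\theta(p^2+|q|^2)$. Take Fourier transforms on $\RR^d$ and apply the Cauchy--Schwarz inequality in $p$. This shows that the part of $(\zeta\psi)(0,\cdot)$ with such frequencies has squared norm at most $C_\theta k^{-1}r^{-2}\int_{\mathrm{supp}\,\zeta}|\psi|^2$. Now~\eqref{WindowWeyl} yields
\begin{align*}
\EE\|D_i-\Xi D_i\|_2^2\leq C_\theta\Big(\frac1{kr}+\frac r\eps\Big)N=o(N)~.
\end{align*}

We also need to compare $\Xi$ with $Q$. The sine coefficients of $e^{\ii q_iy_i}$ on an interval of length $\eps$ are $O(\sqrt\eps/(1+|j-\eps|q_i|/\pi|))$. Therefore
\begin{align*}
\|(I-Q)e^{\ii q\cdot y}\|^2_{L^2(J)}\leq C_\theta\,\eps^{d-1}/(\eps k)\quad\mbox{ for }|q|\leq(1-\theta)\sqrt E~.
\end{align*}
The remaining frequencies of $\Xi$ have volume $O(\theta k^{d-1})$. The remaining modes of $\Pi_A$ have $p\leq C\sqrt\theta k$, so their expected number is $O_A(\sqrt\theta N)$. Consequently,
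\begin{align}\label{Channels}
\|(I-Q)\Xi\|_2^2\leq(C\theta+o(1))N\quad,\quad(I-Q)T\Pi_A\approx0~.
\end{align}

\smallskip
\textit{Step 3: The Cauchy data at the second door are negligible.} In this step $B=B_2$. Applying $\Pi_KH_B$ to~\eqref{Id1} and using $\iota_2\approx0$, we get
\begin{align}\label{Samples}
(T\Pi_K)^*D_2\approx0\quad\mbox{ for each fixed }K\geq1~.
\end{align}
We reconstruct $D_2$ from these samples. Let $0\leq\zeta\leq1$ be smooth, even in each $q_i$, supported as $F$ is in (C), and equal to one where $|z|\leq3/2$ and $p,|q_i|\geq\theta$. Put $F(z)=2p\,\zeta(z)$. Let $\varphi_0\geq0$ be smooth, even, supported in $(-1,1)$ and of integral one. Define $\cA$ on $L^2(J)$ by letting it act on functions with the parities of the class $\sigma$ through the kernel
\begin{align}\label{Kernel}
\frac{k}{(2\pi)^{d-1}\rho K\Gamma}\;V\sum_{z\in G\cap Z_\sigma}F(z/k)\,\varphi_0\Big(\frac{|z|^2-E}{K\Gamma}\Big)e^{\ii q\cdot(y-y')}~.
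\end{align}
Summing over the signs of the $q_i$ shows that $\cA=(T\Pi_K)X(T\Pi_K)^*$, with $X$ diagonal and $\|X\|\leq C_\theta$. So $\cA D_2\approx0$ by~\eqref{Samples}.

Replacing $V\sum$ by $\rho\int dz$ in~\eqref{Kernel} gives the compression $\cA_0$ of the Fourier multiplier
\begin{align*}
q\mapsto\int_0^\infty\zeta(z/k)\,\varphi_0\Big(\frac{p^2+|q|^2-E}{K\Gamma}\Big)\frac{2p\,dp}{K\Gamma}\in[0,1]~.
\end{align*}
This multiplier agrees with that of $\Xi$ outside a set of volume $O(\theta k^{d-1})$. So $\|\Xi-\cA_0\|_2^2\leq C\theta N$.

To estimate $\cA-\cA_0$, let $\nu_\sigma$ be $V$ times counting measure on $G\cap Z_\sigma$, minus $\rho\,dz$. Choose an even $\chi\geq0$ in $C_c^\infty$ whose Fourier transform is nonnegative, and at least one on $[-1,1]^{d-1}$. Define $W$ by~\eqref{Weight} with $\varphi=(\varphi_0*\varphi_0)(\cdot/K)$. Expanding the square of the kernel, and integrating over all $E\in\RR$, gives
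\begin{align}\label{Variance}
\EE\|\cA-\cA_0\|_2^2\leq C\,\frac{k^2}{K^2\Gamma^2}\cdot\frac{K\Gamma}{\Lambda}\cdot\eps^{2(d-1)}\sum_\sigma\EE\iint W\,d\nu_\sigma\,d\nu_\sigma~.
\end{align}
On the support of $W$ we have $|z-z'|=O(1/\eps)=o(k)$. Hence $\int W(z,z')\,dz'=F_1(z/k)+o(1)$, where $F_1$ is a constant multiple of $F^2/p$. By (A), the cross term in $\iint W\,d\nu_\sigma\,d\nu_\sigma$ equals $-2\rho^2\iint W\,dz\,dz'+o(k^d)$. By (C), the expectation of the whole integral is then at most that of the diagonal terms $z=z'$, plus $o(k^d)$. The diagonal terms total at most $Ck^d$, with $C$ independent of $K$. So~\eqref{Variance} is at most $(C/K+o(1))N$.

By~\eqref{Band}, $D_2\approx(\Xi-\cA)D_2$. Applying~\eqref{Product}, and letting $K\to\infty$ and $\theta\to0$, we conclude that $D_2\approx0$. Then~\eqref{Id2} gives $D_2'\approx0$.

\smallskip
\textit{Step 4: Crossing the bridge.} Consider a channel with eigenvalue $\nu\leq(1-\theta)E$. The coefficient $c(x)$ of an eigenvector $\psi\in\cE$ solves $-c''=(\lambda-\nu)c$ on $(0,\ell)$. The matrix that carries $(c,c'/k)$ from one end to the other has norm $O_\theta(1)$. It changes by $O_\theta(\Gamma/k)=o(1)$ if $\lambda$ is replaced by $E$. Moreover, $|c|^2+|c'/k|^2\leq C_\theta\int_0^\ell|c|^2dx$. By~\eqref{WindowWeyl}, the error made by this replacement, over all these channels, has expected squared Hilbert--Schmidt norm $o(N)$ in the normalization of $D$ and $D'$.

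It follows that $D_1$ and $D_1'$ are negligible on these channels. The range of $Q$ contains at most $(C\theta+o(1))N$ other channels. Letting $\theta\to0$, we get $QD_1\approx0$ and $D_1'\approx0$. Finally, $(I-Q)D_1\approx(I-Q)\Xi D_1$ by~\eqref{Band}. So~\eqref{Product} and~\eqref{Channels}, with $\theta\to0$, give $D_1\approx0$.

\smallskip
\textit{Step 5: The first bulb.} Now $B=B_1$, and we write $\Pi=\Pi_{3\beta}$. By~\eqref{Id1}, $\iota_1\approx H_B^{-m}\iota_1H^m$ for every fixed $m$. Since $\|(I-\Pi)H_B^{-1}\|\,\|H\|\leq1/2$, this implies $\iota_1\approx\Pi\iota_1$. From~\eqref{Id2} and~\eqref{Channels} we then obtain
\begin{align*}
T\,H_B^{-1}\Pi\iota_1\approx0~.
\end{align*}
On the other hand, $\|H_B\Pi\|\leq4\beta$, so $\|H_B^{-1}\Pi\iota_1\psi\|\geq\|\psi\|/(8\beta)$ on a subspace of $\cE$ of codimension $o_P(N)$. Thus, for each fixed $s>0$,
\begin{align}\label{Dark}
\|Tv\|\leq s\|v\|\mbox{ on a subspace of $\mathrm{Range}(\Pi)$ of dimension }\dim\cE-o_P(N)~.
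\end{align}

We show that such a subspace must be small. Discard the modes of $\Pi$ that are outside $G$, of which there are $o_P(N)$ by (A). Discard also those with a coordinate less than $\theta k$, whose expected number is at most $C\theta\beta N$. For the remaining modes, form the Gram matrix of the functions $T\phi_z$ with the weight $\zeta_0(y/\eps)$, where $0\leq\zeta_0\leq1$ is a fixed nonzero bump function in $(-1/2,1/2)^{d-1}$. Its quadratic form is at most $\|Tv\|^2$. Its diagonal entries are at least $c_\theta>0$, because $\eps q_i\to\infty$. Its other entries are at most
\begin{align*}
C(1+\eps|q-q'|)^{-d}\leq C_\theta(1+\eps|z-z'|)^{-d}
\end{align*}
in modulus, because $|p-p'|\leq C_\theta(1+|q-q'|)$ for these modes.

A given pair lies in the window of $\Pi$ with probability at most $6\beta\Gamma/\Lambda$, and only if $||z|^2-|z'|^2|\leq6\beta\Gamma$. Summing (B) over dyadic $U$, the off-diagonal part has expected squared Hilbert--Schmidt norm at most
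\begin{align*}
C_\theta\,\frac{\beta\Gamma}{\Lambda}\,(\beta+o(1))\,\Gamma\,(k/\eps)^{d-1}=C_\theta\,\beta(\beta+o(1))N~,
\end{align*}
with $C_\theta$ independent of $\beta$. A bound of the same form then holds for the expected number of eigenvalues of the Gram matrix below $c_\theta/2$. Comparing with~\eqref{Dark} for $s^2<c_\theta/2$, we find
\begin{align}\label{Narrow}
\limsup\EE\min\{1,\dim\cE/N\}\leq\beta\,(C\theta+C_\theta\beta)~.
\end{align}
The same bound holds with the roles of the bulbs exchanged.

\smallskip
\textit{Step 6: Counting.} Fix $A\geq1$, and consider the window $(E,E+A\Gamma]$. Let $n_{\rm loc}$ be the number of $\psi_j$ in this window that are localized in either bulb. The window is covered by $O(A/\beta)$ windows of half-width $\beta\Gamma$. The distributions of their centers differ from that of $E$ by $o(1)$ in total variation. Summing~\eqref{Narrow}, and letting $\beta\to0$ and then $\theta\to0$, we get $n_{\rm loc}=o_P(N)$.

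Let $n_G$ count the modes of both bulbs in the window that belong to the sets $G$, and let $n_{\rm rest}$ count the other eigenvalues of $\cL_0$ there. Then
\begin{align*}
n_{\rm loc}\leq\min\{n_{\rm loc},n_G\}+n_{\rm rest}+(\cN-\cN_0)(E+A\Gamma)~.
\end{align*}
Condition (B) with $U=4k$ gives $\EE n_G^2=O_A(N^2)$. So the first term on the right has expectation $o(N)$. The last has expectation $O(N)$, uniformly in $A$, by~\eqref{Shift}.

Average over $E$ and multiply by $\Lambda/(A\Gamma)=k^d/(AN)$. This converts counts in the window into counts in $[\Lambda,2\Lambda]$, with errors $o(k^d)$ by~\eqref{Weyl}. By (A), the term $n_{\rm rest}$ accounts for a proportion $1-\rho+o(1)$ of all eigenvalues. Hence $\limsup\EE P(\delta^*)\leq1-\rho+C/A$, and we let $A\to\infty$.
\end{proof}

\section{Realizations of the Criterion}\label{Realizations}
In this section constants may depend on the functions in~\eqref{Weight}. Recall that $|z-z'|\leq C/\eps=o(k)$ on the support of $W$. We begin with random boxes, for which pair counts can be averaged over the coefficients of the quadratic form (cf.~\cite{Sar}).

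\begin{proof}[Proof of Theorem~\ref{Boxes}(ii)]
Take $G=Z$ and $\rho=1$, so that (A) is clear. Write $z=Rn$ and $z'=Rn'$, where $n,n'\in\ZZ^d$ and $R=\mathrm{diag}(\pi/a_i)$. Put $u=n-n'$ and $v=n+n'$. Then
\begin{align*}
h\doteq|z|^2-|z'|^2=\sum_i\alpha_iu_iv_i\quad,\quad\alpha_i=(\pi/a_i)^2~,
\end{align*}
and $\alpha$ has a continuous density with compact support in $(0,\infty)^d$.

For (B), all $v_i$ are positive. If $u_i,u_j\neq0$ for some $i\neq j$, the probability that $|h|\leq\beta\Gamma$ is at most $C\beta\Gamma|u_iv_iu_jv_j|^{-1/2}$. The sum of this over $|u|\leq CU$ and $|v|\leq Ck$ is $O(\beta\Gamma(kU)^{d-1})$. If only $u_i$ is nonzero, we need $|u_iv_i|\leq C\beta\Gamma$. This leaves $O(\beta\Gamma k^{d-1}\log(2U))$ pairs. So (B) holds.

For (C), put $\Psi(n',u)=\EE[(\det R)^2\,W(R(n'+u),Rn')]$ for real $n'$ and $u$. Then $\iint\Psi=\iint W$, and the left side of (C) is a Riemann sum for $\iint\Psi$ with the terms $u=0$ omitted. On the support, $|v_i|\asymp k$ for every $i$. So $h$ is a linear function of $\alpha$ with gradient of length $\asymp k|u|$, and $\Psi\leq C\Gamma/(k|u|)=C\eps^d/|\eps u|$. For $|u|\geq1$, the slab $\{|h|\leq C\Gamma\}$ has width $o(1)$. Integrating across it gives
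\begin{align*}
\Psi(n',u)=\eps^d\big(\Psi_0(n'/k,\eps u)+o(|\eps u|^{-1})\big)
\end{align*}
uniformly, where $\Psi_0(\xi,\eta)$ is a fixed compactly supported function that is continuous for $\eta\neq0$ and is $O(1/|\eta|)$. This singularity is integrable. Hence the Riemann sum and the integral both equal $k^d\iint\Psi_0+o(k^d)$. Theorem~\ref{CriterionThm} now applies.
\end{proof}

For a cube, a dilation that only changes constants lets us assume $Z=\ZZ^d$. We call $z,z'$ a \textit{degenerate pair} if $z\neq z'$ and $|z|=|z'|$.

\begin{lemma}\label{Pairs}
Let $1\leq U\leq Ck$, and consider pairs in $\ZZ^d$ with $|z|,|z'|\leq Ck$ and $|z-z'|\leq U$.
\begin{enumerate}[(i)]
\item For $X>0$, there are $O(X(kU)^{d-1})$ pairs with $0<||z|^2-|z'|^2|\leq X$.
\item If $d\geq3$, there are $O((kU)^{d-1})$ degenerate pairs.
\item If $d=2$, the sum of $2^{-\omega(z)}$ over the degenerate pairs is $O(kU)$.
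\end{enumerate}
Furthermore, if $\Gamma\to\infty$, then
\begin{align}\label{OffLevel}
V^2\sum_{z,z'\in Z_\sigma,\;|z|\neq|z'|}W(z,z')=\iint W\,dz\,dz'+o(k^d)~.
\end{align}
\end{lemma}
\begin{proof}
Write $u=z-z'=gw$, with $g\geq1$ and $w$ primitive. Then $h=|z|^2-|z'|^2=2u\cdot z'+|u|^2$ is a multiple of $g$. For given $u$ and $h$, the solutions $z'$, if any, form a translate of $\ZZ^d\cap w^\perp$. This lattice has covolume $|w|$ and no nonzero vector shorter than one. By Minkowski's second theorem, it has a fundamental cell of diameter $O(|w|)$. So there are $O(k^{d-1}/|w|)$ solutions with $|z'|\leq Ck$.

There are at most $2X/g$ nonzero values of $h$ in $[-X,X]$, and summing $Xk^{d-1}/|u|$ over $u$ gives (i). Taking $h=0$, the number of degenerate pairs is at most
\begin{align}\label{SameLevel}
Ck^{d-1}\sum_{g\leq U}\;\sum_{0<|w|\leq U/g}\frac1{|w|}\leq C(kU)^{d-1}\sum_{g\leq U}g^{1-d}~,
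\end{align}
which gives (ii).

For (iii), a degenerate pair has $z+z'=jw^\perp$ with $j\in\ZZ$, where $w^\perp$ is $w$ rotated by a right angle. So $4|z|^2=(g^2+j^2)|w|^2$. Let $\mathcal P$ be a random set that contains each prime $\varpi\equiv1\pmod4$ independently with probability $1/2$. Then $2^{-\omega(z)}$ is the probability that neither $|w|^2$ nor $g^2+j^2$ has a prime factor in $\mathcal P$. We use the following case of Selberg's upper bound sieve~\cite{HR}. In a box of $\ZZ^2$ with both sides at least $Y\geq1$, the proportion of points whose squared length has no prime factor in $\mathcal P$ is at most
\begin{align*}
C\prod_{\varpi\in\mathcal P,\;\varpi\leq Y}(1-2/\varpi)~,
\end{align*}
with $C$ absolute. (The local densities are $(2\varpi-1)/\varpi^2$. One sieves up to a small power of $Y$, and extends the product by Mertens' theorem.)

If $Y\leq|w|<2Y$ with $Y\leq U$, then $w$ lies in a box of side $O(Y)$, and $(g,j)$ lies in a box with sides $U/Y$ and $O(k/Y)$. Apply the sieve to both boxes and average over $\mathcal P$. Mertens' theorem for the class $1\bmod4$ bounds the contribution by
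\begin{align*}
CkU\,(\log2Y)^{-1/2}\,(\log(2U/Y))^{-1/2}~.
\end{align*}
The sum over dyadic $Y\leq U$ is $O(kU)$, which proves (iii).

For~\eqref{OffLevel}, fix a nonzero $u\in Z_0$ with $|u|\leq C/\eps$. As $z'$ runs over $Z_\sigma$, the values of $h$ form a progression with step $g'\asymp g$. Each level set is a translate of a lattice of covolume $2V|u|/g'$, with a cell of diameter $O(|u|)$. Let $\Psi(h)$ be the integral of $W(z'+u,z')$ over the corresponding hyperplane. Along the hyperplane this function has Lipschitz constant $O(1/k)$. So $V$ times its sum over the level set equals
\begin{align*}
\frac{g'}{2|u|}\big(\Psi(h)+O(k^{d-2}|u|)\big)~.
\end{align*}
The function $\Psi$ is supported in $|h|\leq C\Gamma$, and its size and total variation are $O(k^{d-1})$. Summing over the $O(\Gamma/g)$ nonzero values of $h$ gives
\begin{align*}
V\sum_{z':\,h\neq0}W(z'+u,z')=\int W(z'+u,z')\,dz'+O\bigg(\frac{\Gamma k^{d-1}}{|u|}\Big(\frac{|u|}k+\min\Big\{1,\frac g\Gamma\Big\}\Big)\bigg)~.
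\end{align*}
The errors sum over $u$ to $O(k^d)\big((\eps k)^{-1}+\sum_gg^{-d}\min\{1,g/\Gamma\}\big)=o(k^d)$. The integral is $O(\Gamma k^{d-1}/|u|)$ for all real $u\neq0$. For $|u|\geq1$ it equals
\begin{align*}
\frac{(\eps k)^d}{2|\eps u|}\Big(\chi(\eps u_2,\ldots,\eps u_d)\int\varphi\int_{u^\perp}F^2+o(1)\Big)~.
\end{align*}
Its Riemann sum over $u\in Z_0\setminus\{0\}$ therefore differs from its integral over $u\in\RR^d$ by $o(k^d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Cubes}(ii)]
Here $\Gamma\to\infty$, and hence $\eps k\to\infty$. Take $G=\ZZ^d$ and $\rho=1$. Condition (A) is clear, and (B) follows from Lemma~\ref{Pairs}(i) and (ii). The degenerate pairs contribute $O((k/\eps)^{d-1})=O(k^d/\Gamma)$ to (C), so (C) follows from~\eqref{OffLevel}. Now apply Theorem~\ref{CriterionThm}.
\end{proof}

In the plane, with $t$ finite, a positive proportion of the modes must be removed from $G$. To verify (C), we then need to know that the multiplicities of nearby levels are asymptotically independent. We use the following known counting result, proved by the method of~\cite{DRS,EM}. Haar measure on $\SL_2(\RR)$ is normalized so that $\SL_2(\ZZ)$ has covolume one.

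\begin{lemma}\label{Mixing}
There is an absolute constant $c>0$ with the following property. Let $f$ be a function on real $2\times2$ matrices, with $|f|\leq1$, support in the ball of radius $R\geq1$, and Lipschitz constant at most $A/R$, where $A\geq1$. Then, uniformly in $m\geq1$ and $\gamma_0\in\SL_2(\ZZ)$,
\begin{align*}
\sum_{\gamma\in\SL_2(\ZZ),\;\gamma\equiv\gamma_0\bmod m}f(\gamma)=\frac1{|\SL_2(\ZZ/m\ZZ)|}\int_{\SL_2(\RR)}f\,dg+O(AR^{2-c})~.
\end{align*}
\end{lemma}
\begin{proof}
Let $b\geq0$ be a bump function on $\SL_2(\RR)$ of integral one, supported within a small distance $\eta$ of the identity. Put $\mathcal M(g)=\sum_{\gamma\equiv\gamma_0}\int b(x)\,b(\gamma^{-1}xg)\,dx$. Then
\begin{align*}
\int f\mathcal M\,dg=\sum_{\gamma\equiv\gamma_0}\iint b(x)b(x')f(x^{-1}\gamma x')\,dx\,dx'=\sum_{\gamma\equiv\gamma_0}f(\gamma)+O(A\eta R^2)~.
\end{align*}
The function $\mathcal M$ is a matrix coefficient of two periodized bump functions on the quotient by the principal congruence subgroup of level $m$. By Selberg's eigenvalue bound $3/16$~\cite{Sel} and by~\cite{CHH}, matrix coefficients of smooth functions of mean zero on these quotients are $O(\|g\|^{-c'})$ times the product of their Sobolev norms of a fixed order, uniformly in $m$. Thus $\mathcal M(g)=|\SL_2(\ZZ/m\ZZ)|^{-1}+O(\eta^{-C}\|g\|^{-c'})$. Taking $\eta$ to be a small negative power of $R$ completes the proof.
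\end{proof}

\begin{lemma}\label{EK}
Let $d=2$, and let the weight functions below be nonzero.
\begin{enumerate}[(i)]
\item Let $F\geq0$ be smooth with compact support. If $z\in Z_\sigma\setminus\{0\}$ is drawn with weight $F(z/k)$, then $(\omega(z)-L)/\sqrt L$ converges in distribution to a standard normal variable.
\item Suppose that $N\to\infty$ and $N\leq\log\Lambda$. If a pair $z,z'\in Z_\sigma$ with $|z|\neq|z'|$ is drawn with weight $W(z,z')$, then for each $t\in\RR$
\begin{align*}
\limsup\;\mathbb P\big(\omega(z)\leq L+t\sqrt L\,,\;\omega(z')\leq L+t\sqrt L\big)\leq\Phi(t)^2~.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
We follow the proof of the Erd\H os--Kac theorem~\cite{EK} by moments~\cite{Bil}. Let $\omega^*\leq\omega$ count only those primes $\varpi\equiv1\pmod4$ with $\log^2\Lambda<\varpi\leq\Lambda^{1/L}$. For these primes, $\sum2/\varpi=L+O(\log L)$. A moment of $\omega^*$ of fixed order is a sum of $\Lambda^{o(1)}$ probabilities. Each is determined by residues modulo a product $m\leq\Lambda^{o(1)}$ of distinct such primes. So errors $O(m^Ck^{-c})$ in these probabilities do not affect the limits of the normalized moments.

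In (i), $z$ is equidistributed modulo $m$ with such an error. The moments therefore agree asymptotically with those of a sum of independent indicator variables with means $(2\varpi-1)/\varpi^2$. After normalization, they converge to the Gaussian moments. Any prime $\varpi\equiv1\pmod4$ divides $|z|^2$ with probability $O(1/\varpi)$, since $z$ is then a nonzero multiple of a Gaussian prime of norm $\varpi$. So $\EE(\omega-\omega^*)=O(\log L)$, and (i) follows.

In (ii), the total weight is $\asymp k^2$ by~\eqref{OffLevel}. Associate with the pair the matrix $X$ whose columns are $z-z'$ and $(z+z')^\perp$. Its determinant is $h=|z|^2-|z'|^2$, and $0<|h|\leq C\log\Lambda$. The requirement $z,z'\in Z_\sigma$ is a condition on $X$ modulo $4$. By the Hermite normal form, $X=\gamma X_0$ uniquely, with $\gamma\in\SL_2(\ZZ)$ and $X_0$ one of $O(h^2)$ triangular matrices whose entries are at most $|h|$ in modulus. For fixed $X_0$, the factor $\varphi(h/\Gamma)$ in $W$ is constant. The remaining factors form a function of $\gamma$ with support in $\|\gamma\|\leq Ck$ and Lipschitz constant $O(|h|\eps)=O(k^{-1}\log^2\Lambda)$.

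Apply Lemma~\ref{Mixing} with modulus $4m$. Since $m$ is coprime to $2h$, the Chinese remainder theorem gives the following model, up to errors $O(m^3k^{-c/2})$ in probabilities. Given $h$, the reductions of $(z,z')$ modulo the primes $\varpi\mid m$ are independent, and each is uniform on the $\varpi^3-\varpi$ solutions of $|z|^2-|z'|^2\equiv h$. Exactly $(2\varpi-1)(\varpi-1)$ solutions have $|z|^2\equiv0$, the same number have $|z'|^2\equiv0$, and none have both. These numbers do not depend on $h$.

In this model, $(\omega^*(z),\omega^*(z'))$ is a sum of bounded independent vectors. Its two means and variances are $L+O(\log L)$, and its covariance is $O(1)$. So its normalized mixed moments converge to those of two independent standard normal variables. Since $\omega^*\leq\omega$, this proves (ii).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{Squares}]
We may assume $t>-\infty$, so that $\Gamma=N\to\infty$. Take
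\begin{align*}
G=\{z\in\ZZ^2\setminus\{0\}:\,2^{\omega(z)}\leq N/L\}\quad,\quad\rho=\Phi(t)~.
\end{align*}
The first part of (A) follows from Lemma~\ref{EK}(i) and~\eqref{Critical}. The same lemma shows that the modes with $N/L<2^\omega<NL$ have density zero, so their expected number in a window of length $2AN$ is $o(N)$. A level with $2^\omega\geq NL$ has multiplicity at least $NL-1$. There are $O(\Lambda/(NL))$ such levels, so the window meets one with probability $O_A(1/L)$. This proves (A).

By Lemma~\ref{Pairs}(iii), $G$ contains $O(kUN/L)$ degenerate pairs with $|z|\leq Ck$ and $|z-z'|\leq U$. Together with Lemma~\ref{Pairs}(i), this gives (B). It also shows that degenerate pairs contribute $O(k^2/L)$ to (C). For the other pairs, (C) follows from~\eqref{OffLevel} if $t=\infty$. If $t$ is finite, then $N\leq\log\Lambda$ eventually, and (C) follows from~\eqref{OffLevel}, Lemma~\ref{EK}(ii) and the continuity of $\Phi$. Theorem~\ref{CriterionThm} gives $\overline P\leq1-\Phi(t)$.
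\end{proof}

\section{Concluding Remarks}\label{Conclusions}
We have located the transition asked for in~\eqref{Q}, in the limit of small tolerance, for random boxes and for cubes whose squared side lengths have an irrational ratio. For a search such as that of~\cite{OR}, the results indicate when nearly every eigenpair in an interval will have to be returned, and when a small tolerance excludes nearly all of them. They also show that square and cubic bulbs are atypical test cases.

Several questions remain. Above the thresholds, we have shown that most eigenvectors have mass bounded below in both bulbs. We have not shown that they equidistribute, nor that $P(\delta^*)\to0$ for a fixed tolerance. The profile of the transition has been found only for squares, and the proofs do not give it for cubes with $\Gamma\asymp1$ or for random boxes with $N\asymp1$. When $b_1^2/b_2^2$ is rational, Proposition~\ref{Level} still applies to levels of high multiplicity that the bulbs do not share, but shared levels need a finer analysis. Both that analysis and an extension to bulbs with two doors would be needed to treat thin-bridge versions of the three bulb domain of~\cite{OR}.

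\end{document}
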